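# The Value of Redundancy in Frame Shrinkage for the Deconvolution of Spike Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far an analysis–shrinkage–synthesis deconvolution method can be improved by enlarging its frames. The signal has $D$ independent samples drawn from a non-Gaussian scale mixture of Gaussians with bounded variances, and the noise is white and Gaussian. The frames and the shrinkage functions obey no norm or smoothness constraint, but are fixed before the data are observed. We compare all these methods with an explicit one of redundancy 2. The reduction in mean square error available at redundancy $\rho$ is at most a constant times the energy of the $\rho$ largest sidelobes of the Wiener-equalized blur. This order is attained when $\rho\ge4$ and all sidelobes are small. The constants depend only on the signal law, the noise level and the energy of the normalized blur. A second bound covers polynomially large frames. For an explicit blur, a Bernoulli–Gaussian signal and a fixed noise level, three conclusions follow as $D\to\infty$. Using $o(D^2)$ vectors is no better than using $2D$. Any fixed multiple of $D^2$ is strictly better. Every polynomial size leaves an error floor independent of the noise level, whereas an iterative method has no such floor.

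## I. Introduction

Many methods for restoring blurred and noisy data work in a single pass. They compute coefficients of the observation, apply a nonlinear function to each coefficient, and synthesize an estimate. Pesquet, Benazza-Benyahia and Chaux [1] studied this structure for arbitrary analysis and synthesis families. They derived Stein's unbiased risk estimate (SURE) and its variance, and extended the linear expansions of thresholds (LET) of [2] to deconvolution. Their experiments use a Wiener-like prefilter and an undecimated wavelet frame. The method is best at high noise levels, while the iterative algorithm of [3] overtakes it on several images at low noise levels. Since their framework allows any redundancy and a wide class of nonlinearities, one may ask how much a better design could gain.

In denoising, the benefit of redundancy has been analyzed for cycle-spun transforms [4], [5]. These results bound the error from above. For lower bounds, one may view the estimator as a neural network with one hidden layer. Bamberger, Heckel and Krahmer [6] proved that such a ReLU network, of any width, cannot recover all 1-sparse vectors from non-injective measurements. Their result concerns that activation and the worst case over unbounded amplitudes. Width lower bounds are known for specially constructed target functions [7], [8], and for multiscale targets with Gaussian inputs [9]. Exact limits of shallow autoencoders with a prescribed activation were found in [10] for Gaussian data, and their training on sparse data was studied in [11]. Finally, approximate message passing (AMP) is optimal, at each iteration count, among methods that alternate entrywise operations with products by a Gaussian measurement matrix [12]. That class does not allow a free choice of frames.

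To our knowledge, the dependence of the optimal error on the number of frame vectors has not been determined. We address this question for independent spikes and a deterministic blur, with constants that depend on the noise level. The contributions are as follows.

- The gain from redundancy is bounded by a sidelobe energy of the blur. For blurs with small sidelobes, a construction attains this bound up to a constant factor (Proposition 4).
- A second lower bound remains informative for polynomially large frames when the sidelobes are polynomially small (Proposition 5).
- On an explicit example, redundancy starts to help exactly at the order of $D^2$ vectors, and no fixed polynomial size matches an iterative method at all noise levels (Proposition 6).

Our reference estimator is not new. It consists of the first linear, nonlinear and linear steps of orthogonal or vector AMP [13], [14], and its approximate error is the value predicted by their state evolution. The proofs use Stein kernels [15] and the second-order Stein identity [1], [16]. Proposition 5 combines a van Trees type argument [17] with sums over self-avoiding paths, a device used for other purposes in [18].

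Section II states the problem, and Section III gives the required Stein identities. Sections IV and V contain the main bounds. Section VI treats the example, and Section VII concludes. Table I lists the main symbols.

**Table I. Notations.**

| Symbol | Meaning |
|---|---|
| $D$, $L$, $\rho$ | number of samples, number of frame vectors, redundancy |
| $\sigma^2$, $\gamma$ | signal variance, noise variance |
| $x$, $\tau$ | prefiltered observation, its error variance |
| $c_{ij}$, $\mu$ | sidelobes, largest sidelobe modulus |
| $\Lambda_\rho$ | energy of the $\rho$ largest sidelobes |
| $\mathcal W(t)$ | Wiener error for a white signal of variance $t$ |
| $\mathcal R(L)$ | least error achievable with $L$ frame vectors |

## II. Problem statement

### A. Background

Let $\mathbb D$ be a periodic grid with $D\ge2$ points. We observe
$$r=\mathbf Hs+n,\qquad n\sim\mathcal N(0,\gamma I),\quad\gamma>0,$$
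where $n$ is independent of $s$. The matrix $\mathbf H$ is the periodic convolution with a real kernel $h$. Its columns are $(h_i)_{i\in\mathbb D}$ and its frequency response is $H(\mathbf p)$.

**Assumption 1.**

(i) The variables $(v_i)_{i\in\mathbb D}$ are i.i.d., nonnegative and nonconstant, with mean $\sigma^2$ and essential supremum $V<\infty$. Given $\mathbf v=(v_i)$, the samples $s_i$ are independent with laws $\mathcal N(0,v_i)$.

(ii) $\max_{\mathbf p}|H(\mathbf p)|\le1$ and $\|h\|^2\ge\beta>0$.

Bernoulli–Gaussian spike fields correspond to $v_i\in\{0,1\}$.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on the law of $v_i$, on $\gamma$ and on $\beta$. The value of $C$ may change between occurrences. Vectors, matrices and tensors carry the Euclidean norm, and $(e_i)$ is the canonical basis.

### B. Class of estimators

Let $\mathcal C(L)$ be the set of estimators
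$$\widehat s=\sum_{\ell=1}^L\Theta_\ell(\langle r,\varphi_\ell\rangle)\,\widetilde\varphi_\ell ,\tag{1}$$
where $\varphi_\ell,\widetilde\varphi_\ell\in\mathbb R^D$ are arbitrary and each $\Theta_\ell$ is a Borel function with $\mathsf E[\Theta_\ell(\langle r,\varphi_\ell\rangle)^2]<\infty$. These ingredients are deterministic, but may depend on $h$, $\gamma$ and the law of $s$. The class contains the estimators for which the risk formulas of [1] are established. Set
$$\mathcal E(\widehat s)=\frac1D\mathsf E\|\widehat s-s\|^2,\qquad \mathcal R(L)=\inf_{\widehat s\in\mathcal C(L)}\mathcal E(\widehat s).$$

The class $\mathcal C(L)$ is stable under multiplication by a fixed matrix. Each of its members is a mean square limit of members whose functions $\Theta_\ell$ are smooth and compactly supported. It suffices to prove our lower bounds for the latter.

### C. A reference estimator

Let $\Sigma=\sigma^2\mathbf H\mathbf H^\top+\gamma I$. The number $\omega=\langle h_i,\Sigma^{-1}h_i\rangle$ does not depend on $i$, and $\beta\le(\sigma^2+\gamma)\omega\le1$. Define
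$$u_i=\Sigma^{-1}h_i/\omega,\qquad c_{ij}=\langle u_i,h_j\rangle .$$
The matrix $(c_{ij})$ is positive semidefinite with unit diagonal. This matrix and the matrix with columns $u_i$ have operator norms at most $C$.

The prefiltered observation is
$$x_i=\langle u_i,r\rangle=s_i+z_i,\qquad z_i=\sum_{j\ne i}c_{ij}s_j+\langle u_i,n\rangle .$$
Up to normalization, this is the prefilter $H/(|H|^2+\lambda)$ of [1] with $\lambda=\gamma/\sigma^2$. The variance of $z_i$ is $\tau=1/\omega-\sigma^2\in[\gamma,C]$.

We call $(c_{ij})_{j\neq i}$ the *sidelobes*. For an integer $\rho\ge1$, let $\Lambda_\rho$ be the sum of the $\min(\rho,D-1)$ largest values of $c_{ij}^2$, $j\ne i$. It does not depend on $i$. Put $\mu=\sqrt{\Lambda_1}$.

Consider the scalar model $X=S+Z$, where $(v,S)$ is distributed as $(v_i,s_i)$ and $Z\sim\mathcal N(0,\tau)$ is independent of it. Define
$$\eta(x)=\mathsf E[S\mid X=x],\quad m=\mathsf E(S-\eta(X))^2,\quad \frac1a=\frac1m-\frac1\tau,\quad \Theta_\star(x)=a\Big(\frac{\eta(x)}m-\frac x\tau\Big).\tag{2}$$
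Since $0<m\le\sigma^2\tau/(\sigma^2+\tau)$, we have $0<a\le\sigma^2$ and $a/m=1+a/\tau\le C$. Moreover,
$$\eta(x)=x\,\mathsf E\Big[\frac v{v+\tau}\,\Big|\,X=x\Big],\qquad \tau\eta'(x)=\mathsf{Var}(S\mid X=x)\le V+x^2.\tag{3}$$

For $t>0$, set
$$K_t=\Big(I+\frac t\gamma\mathbf H^\top\mathbf H\Big)^{-1},\qquad \mathcal W(t)=\frac tD\operatorname{tr}K_t=\frac1D\sum_{\mathbf p}\frac{t\gamma}{t|H(\mathbf p)|^2+\gamma}.$$
With $\Theta_\star$ applied entrywise, the reference estimator is
$$\widehat s_\star=K_a\Big(\Theta_\star(x)+\frac a\gamma\mathbf H^\top r\Big)\in\mathcal C(2D).$$
Substituting $r=\mathbf Hs+n$ gives
$$s-\widehat s_\star=\frac amK_aw,\qquad w_i=s_i-\eta(x_i)+m\Big(\frac{z_i}\tau-\frac{\langle h_i,n\rangle}\gamma\Big).\tag{4}$$

## III. Stein-type identities

We first recall the identity underlying the variance formula of [1], in its general form.

**Proposition 1** [16, Theorem 2.1]. *Let $f\colon\mathbb R^D\to\mathbb R^D$ be $C^1$, with $f$ and $\nabla f$ polynomially bounded. Then*
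$$\mathsf E\big(\langle f(n),n\rangle-\gamma\operatorname{div}f(n)\big)^2=\gamma\,\mathsf E\|f(n)\|^2+\gamma^2\,\mathsf E\operatorname{tr}\big((\nabla f(n))^2\big).$$

We also need to integrate by parts with respect to the signal, whose law may have an atom (see Appendix A).

**Proposition 2.** *There exist a function $T(x,s)$ and an odd function $\kappa(s)$ such that, for all $C^1$ functions $g$ which are polynomially bounded together with their first derivatives,*
$$\mathsf E[(S-\eta(X))g(X,S)]=\mathsf E[T(X,S)\,\partial_sg(X,S)],\tag{5}$$
$$\mathsf E[(v-\sigma^2)g(S)]=\mathsf E[\kappa(S)g'(S)].\tag{6}$$
*For each $s$, the function $T(\cdot,s)$ is $C^1$ and, with its derivative, polynomially bounded. In addition, $\mathsf ET=m$ and $\mathsf E[T^2+(\partial_xT)^2+\kappa^2]\le C$.*

The next result is the main tool. It shows that $w$ is nearly orthogonal to every estimator of the form (1), uniformly over the frames (see Appendix B).

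**Proposition 3.** *Under Assumption 1, for every integer $\rho\ge1$ and every $F\in\mathcal C(\rho D)$,*
$$|\mathsf E\langle w,F\rangle|\le C\sqrt{D\Lambda_\rho}\,\big(\mathsf E\|F\|^2\big)^{1/2}.$$

## IV. Gain brought by redundancy

### A. Case of a fixed design

The following result is proved in Appendix C.

**Proposition 4.** *Let Assumption 1 hold and let $\rho\ge1$ be an integer.*

*(i) $|\mathcal E(\widehat s_\star)-\mathcal W(a)|\le C\mu$.*

*(ii) Every $\widehat s\in\mathcal C(\rho D)$ satisfies*
$$\mathcal E(\widehat s)\ge\mathcal E(\widehat s_\star)+\frac1{2D}\mathsf E\|\widehat s-\widehat s_\star\|^2-C\Lambda_\rho .$$

*(iii) There is $\mu_0>0$, depending on the same quantities as $C$, such that if $\mu\le\mu_0$ and $\rho\ge4$, then*
$$C^{-1}\Lambda_\rho\le\mathcal E(\widehat s_\star)-\mathcal R(\rho D)\le C\Lambda_\rho .\tag{7}$$

**Remark 1.**

(i) Along any sequence of problems with $\rho\ge2$ and $\Lambda_\rho\to0$, the optimal error is $\mathcal W(a)+o(1)$. Every asymptotically optimal design then computes $\widehat s_\star$, up to $o(D)$ in mean square norm. In this regime, the form of prefilter chosen in [1] by analogy with Wiener filtering is optimal.

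(ii) The construction behind (7) spends two frame vectors on each pair of samples linked by a large sidelobe.

(iii) The proof of Proposition 3 uses only the dimension of the span of the Jacobians of $F$. Hence Proposition 4(ii) also holds, with $\Lambda_{k\rho}$ in place of $\Lambda_\rho$, for multivariate shrinkage of disjoint blocks of $k$ coefficients.

### B. Case of tuned weights

SURE-LET combines elementary estimators with weights computed from the data. The next statement covers any rule for choosing bounded weights, at the cost of a Lipschitz assumption.

**Corollary 1.** *Let $\widehat s^{(1)},\dots,\widehat s^{(J)}\in\mathcal C(\rho D)$ be $C^1$, $B$-Lipschitz functions of $r$ vanishing at $0$. Let $\alpha_1,\dots,\alpha_J$ be measurable functions of $(s,n)$ with $\sum_k|\alpha_k|\le1$. Under Assumption 1,*
$$\mathcal E\Big(\sum_k\alpha_k\widehat s^{(k)}\Big)\ge\mathcal E(\widehat s_\star)-C(1+B)\Big(\sqrt{\Lambda_\rho}+\sqrt{J/D}\,\log D\Big).$$

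*Proof.* Put $g=s-\widehat s_\star$ and $Y_k=\langle g,\widehat s^{(k)}\rangle$. The squared error is at least $\|g\|^2+2\langle g,\widehat s_\star\rangle-2\max_k|Y_k|$. By (4) and Proposition 3, $|\mathsf E\langle g,\widehat s_\star\rangle|\le CD\mu$ and $|\mathsf EY_k|\le CBD\sqrt{\Lambda_\rho}$.

For a scalar function $f$, condition on $v$ and apply the Gaussian Poincaré inequality to the odd extension of $f-f(0)$ from each half-line. This gives $\mathsf E(f(S)-f(0))^2\le V\mathsf Ef'(S)^2$. By tensorization, $(s,n)$ satisfies a Poincaré inequality with constant $C$.

By (3), the Jacobian of $g$ with respect to $(s,n)$ has operator norm at most $C\max_i(1+x_i^2)$. The $x_i$ are uniformly sub-Gaussian, so $\mathsf{Var}\,Y_k\le CB^2D\log^2D$. Finally, $\mathsf E\max_k|Y_k-\mathsf EY_k|\le(\sum_k\mathsf{Var}\,Y_k)^{1/2}$. ∎

## V. Frames of polynomial size

Proposition 4 no longer gives a useful lower bound once $\Lambda_\rho$ is of order one. Larger frames are handled by the following result (see Appendix D).

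**Proposition 5.** *For an integer $q\ge1$, let*
$$a_q=\sigma^2\Bigg/\sum_{l=0}^q l!\Big(\frac{2\,\mathsf{Var}\,v}{\sigma^2\tau}\Big)^l .$$
*Under Assumption 1, for every integer $\rho\ge1$,*
$$\mathcal R(\rho D)\ge\mathcal W(a_q)-C_q\,\mu^q\sqrt\rho,$$
*where $C_q$ depends only on $q$ and on the same quantities as $C$.*

**Remark 2.** Suppose that $H$ vanishes on a fraction $\epsilon>0$ of the frequencies. Then $\omega\le(1-\epsilon)/\sigma^2$, so $\tau\ge\sigma^2\epsilon/(1-\epsilon)$. Since $\mathcal W(a_q)\ge\epsilon a_q$, the main term is bounded below independently of $\gamma$.

## VI. Case study

### A. A blur with flat sidelobes

Let $D$ be a prime congruent to 1 modulo 4, and let $\mathbb D=\mathbb Z/D\mathbb Z$. Take $H(p)=1$ if $p$ is a nonzero square modulo $D$, and $H(p)=0$ otherwise. Then $\mathbf H$ is a real orthogonal projector. The quadratic Gauss sum gives $h(0)=(D-1)/(2D)$ and $h(k)=(-1\pm\sqrt D)/(2D)$ for $k\ne0$. Assumption 1(ii) holds with $\beta=2/5$, and $c_{ij}=h(i-j)/h(0)$. Therefore
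$$|c_{ij}|=\frac1{\sqrt D\pm1}\ \ (j\ne i),\qquad \tau=\frac{2D}{D-1}(\sigma^2+\gamma)-\sigma^2\ \searrow\ \sigma^2+2\gamma .\tag{8}$$

For comparison, consider the orthogonal AMP iteration [13]. Write $\eta_\tau$, $m(\tau)$, $a(\tau)$ and $\Theta_{\star,\tau}$ for the quantities (2) at variance $\tau$. Starting from $y^0=0$ and $\tau^0=\sigma^2+2\gamma$, set
$$x^t=y^t+2\mathbf H(r-y^t),\qquad y^{t+1}=\Theta_{\star,\tau^t}(x^t),\qquad \tau^{t+1}=2\gamma+a(\tau^t).$$
The estimate at step $t$ is $\widehat s^{\,t}=\eta_{\tau^t}(x^t)$.

**Proposition 6.** *Let $v_i=1$ with probability $1/20$ and $v_i=0$ otherwise. Fix any $\gamma>0$, and let $D\to\infty$ with the above blur.*

*(i) For $D$ large enough and all $L\ge4D$,*
$$C^{-1}\min(1,L/D^2)\le\mathcal E(\widehat s_\star)-\mathcal R(L)\le C\min(1,L/D^2).$$

*(ii) If $2D\le L=o(D^2)$, then, with $a=a(\sigma^2+2\gamma)$,*
$$\lim\mathcal R(L)=\frac a2+\frac{a\gamma}{2(a+\gamma)}\ge\frac1{800}.$$

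*(iii) If $L=o(D^{q+1})$ for an integer $q\ge1$, then $\liminf\mathcal R(L)\ge\big(40\sum_{l=0}^ql!\,38^l\big)^{-1}$.*

*(iv) For every fixed $t$ such that $3^{-t}\le20\gamma$, we have $\limsup\mathcal E(\widehat s^{\,t})\le\gamma$.*

Thus, with subquadratic frames, the limiting output signal-to-noise ratio stays below $16.1$ dB at every noise level.

### B. Proof of Proposition 6

By (8), $\Lambda_\rho$ is of order $\min(1,\rho/D)$. Part (i) and the limit in (ii) follow from Proposition 4, by rounding $L/D$ up or down.

Revealing $v$ can only decrease the scalar error, so
$$m\ge\mathsf E\Big[\frac{v\tau}{v+\tau}\Big]=\frac{\tau}{20(1+\tau)}.$$
As $\tau\ge1/20$, we get $1/a\le20+19/\tau\le400$, which completes (ii).

Part (iii) follows from Proposition 5. Indeed, $\mu^{2q}\lceil L/D\rceil\to0$, $\mathcal W(a_q)\ge a_q/2$ and $2\,\mathsf{Var}\,v/(\sigma^2\tau)\le38$.

For (iv), we use the following special case of [19, Theorem 2].

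> Let $\Psi$ be symmetric and orthogonal with entries $O(D^{-1/2})$, and let $\mathsf S$ be a diagonal matrix of independent uniform signs. Let $(A_i)$ be i.i.d. copies, independent of $\mathsf S$, of a sub-Gaussian vector $A$. Define $\zeta^t=\mathsf S\Psi\mathsf S f_t(\zeta^{t-1},A)$, where the $f_t$ are Lipschitz and act entrywise, and $f_0$ depends only on $A$. Let $(Z_t)$ be centered Gaussian and independent of $A$, with $\mathsf E[Z_tZ_k]=\mathsf E[f_t(Z_{t-1},A)f_k(Z_{k-1},A)]$. Suppose that $\mathsf E[Z_kf_t(Z_{t-1},A)]=0$ for $k<t$. Then, for fixed $t$ and Lipschitz $\phi$, $D^{-1}\sum_i\phi(\zeta_i^t,A_i)^2\to\mathsf E\phi(Z_t,A)^2$ in probability.

Take $\Psi=2\mathbf H-I$, $A_i=(s_i,n_i)$ and $\zeta^t=x^t-s-n$. Then
$$\zeta^0=\Psi(s+n),\qquad \zeta^{t+1}=\Psi\big(s+n-\Theta_{\star,\tau^t}(s+n+\zeta^t)\big).$$
For this prior, $\eta_\tau$ and $\Theta_{\star,\tau}$ are odd and Lipschitz. Since $A_i$ is symmetric, the signs $\mathsf S$ can be inserted without changing the law of the loss.

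In the scalar model, (2) and (3) give $\mathsf E\Theta_\star'(X)=0$ and $\mathsf E(S-\Theta_\star(X))^2=a$. By induction and Gaussian integration by parts, the orthogonality condition holds and $\mathsf{Var}\,Z_t=\tau^t-\gamma$. The normalized loss is bounded in $L^2$, so $\mathcal E(\widehat s^{\,t})\to m(\tau^t)$.

Soft thresholding at $\sqrt\tau$ has risk at most $0.151\tau$ at zero and at most $2\tau$ everywhere. Hence $m(\tau)\le\tau/4$ and $a(\tau)\le\tau/3$. It follows that $\tau^t\le3\gamma+3^{-t}/20$, so $m(\tau^t)\le\gamma$ for the stated $t$. ∎

## VII. Conclusions

For independent spikes and blurs with small sidelobes, the gain available from redundancy is determined, up to constants, by the sorted sidelobes of the equalized blur. In the example, replacing iteration by redundancy requires a polynomial degree that diverges as the target error tends to zero.

The constants depend on the noise level, and the bounds are informative when $\mu$ is small, as for pseudo-random frequency masks. They give no numerical conclusion for the natural images and short blurs tested in [1]. We do not claim that the floors $\mathcal W(a_q)$ are sharp.

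## Appendix A. Proof of Proposition 2

Away from $0$, the law $P$ of $S$ has a density $f$. Considering the event $v\ge3V/4$ shows that $f(s)\ge C^{-1}e^{-2s^2/(3V)}$. The measure $e^{2t^2/(5V)}P(dt)$ has finite moments of all orders.

Let $k_x(s)=e^{-(x-s)^2/(2\tau)}$. Set $T(x,0)=0$ and, for $s\ne0$,
$$T(x,s)=\frac1{f(s)}\int_{(s,\infty)}(t-\eta(x))\frac{k_x(t)}{k_x(s)}\,P(dt).$$
The same integral over $\mathbb R$ vanishes for every $x$. Fubini's theorem then gives (5), and the choice $g(x,s)=s$ gives $\mathsf ET=m$. For the same reason, $(s,\infty)$ may be replaced by $(-\infty,s]$ with a change of sign, both in $T$ and in $\partial_xT$.

The function $t\mapsto e^{-2t^2/(5V)}k_x(t)$ is unimodal. On one of these two half-lines, therefore,
$$k_x(t)/k_x(s)\le e^{2(t^2-s^2)/(5V)}.$$
Differentiating this ratio in $x$ multiplies it by $(t-s)/\tau$. Using (3), we obtain
$$|T|+|\partial_xT|\le C(1+x^2+s^2)\,e^{-2s^2/(5V)}/f(s).$$
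Hence
$$\mathsf E[T^2+(\partial_xT)^2]\le C\int(1+s^4)\,e^{-(4/5-2/3)s^2/V}ds\le C.$$

Finally, set $\kappa(0)=0$ and $\kappa(s)=\mathsf E[(v-\sigma^2)1_{S>s}]/f(s)$ for $s\ne0$. Since $v-\sigma^2$ is centered and $S$ is symmetric given $v$, the function $\kappa$ is odd. Fubini's theorem gives (6). The bound $|\kappa(s)|\le Ve^{-s^2/(2V)}/f(s)$ gives $\mathsf E\kappa^2\le C$. ∎

## Appendix B. Proof of Proposition 3

We may assume that the functions defining $F$ are smooth and compactly supported.

**Conditional covariances.** Put $\xi_j=v_j-\sigma^2$. Given $\mathbf v$, the pair $(s,n)$ is Gaussian and $r$ has covariance $\Sigma+\sum_j\xi_jh_jh_j^\top$. Consequently,
$$\mathsf{Cov}(r,z_i\mid\mathbf v)=\tau h_i+d_i,\qquad d_i=\sum_{j\ne i}\xi_jc_{ij}h_j,\tag{9}$$
$$\tau_i:=\mathsf{Var}(z_i\mid\mathbf v)=\tau+\sum_{j\ne i}\xi_jc_{ij}^2.$$
Since $\sum_jc_{ij}^2\le C$ and $\|u_i\|\ge1$,
$$\|d_i\|\le C,\qquad\gamma\le\tau_i\le C,\qquad\mathsf E(\tau_i-\tau)^2\le C\mu^2.\tag{10}$$

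Let $\theta_i=\sqrt{\tau/\tau_i}$, $\tilde z_i=\theta_iz_i$ and $\tilde x_i=s_i+\tilde z_i$. The triple $(v_i,s_i,\tilde z_i)$ has the law of $(v,S,Z)$ and is independent of $\mathbf v^{(i)}=(v_j)_{j\ne i}$. Define $\tilde w_i$ as in (4), with $(\tilde x_i,\tilde z_i)$ in place of $(x_i,z_i)$. By (3) and (10),
$$\mathsf E\|w-\tilde w\|^2\le C\mu^2D.\tag{11}$$
As $\mu^2\le\Lambda_\rho$, it suffices to treat $\tilde w$.

**An exact identity.** Given $\mathbf v^{(i)}$, regress the Gaussian vector $r-h_is_i$ on $\tilde z_i$. By (9),
$$r=h_i\tilde x_i+\delta_i(\tilde x_i-s_i)+r_i^\perp,\qquad\delta_i=(\theta_i-1)h_i+\theta_id_i/\tau,$$
where $r_i^\perp$ is conditionally independent of $(s_i,\tilde z_i)$. The vector $\delta_i$ depends only on $\mathbf v^{(i)}$, and
$$\mathsf E\|\delta_i-d_i/\tau\|^2\le C\mu^2.\tag{12}$$
Identity (5) and Gaussian integration by parts yield
$$\mathsf E[(s_i-\eta(\tilde x_i))F_i]=-\mathsf E[T(\tilde x_i,s_i)\langle\nabla F_i,\delta_i\rangle],$$
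$$\mathsf E[\tilde z_iF_i]=\tau\,\mathsf E\langle\nabla F_i,h_i+\delta_i\rangle,\qquad\mathsf E[\langle h_i,n\rangle F_i]=\gamma\,\mathsf E\langle\nabla F_i,h_i\rangle.$$

Let $\Pi$ be the orthogonal projector onto the span of the matrices $\widetilde\varphi_\ell\varphi_\ell^\top$. It has rank at most $\rho D$ and fixes $\nabla F$. Combining the three identities,
$$\mathsf E\langle\tilde w,F\rangle=\mathsf E\langle M,\nabla F\rangle,\qquad M=\sum_iA_iB_i,$$
where $A_i=m-T(\tilde x_i,s_i)$ and $B_i=\Pi(e_i\delta_i^\top)$.

Given $(\mathbf v,s)$, integrate by parts in $n$. The right-hand side becomes $\mathsf E\langle Mn/\gamma-\operatorname{div}_nM,F\rangle$, the divergence being taken row by row. Proposition 1, applied to each row, gives
$$|\mathsf E\langle\tilde w,F\rangle|^2\le\big(\gamma^{-1}\mathsf E\|M\|^2+\mathsf E\|\nabla_nM\|^2\big)\,\mathsf E\|F\|^2.\tag{13}$$

**A dimension count.** The numbers $p_{ij}=\|\Pi(e_ih_j^\top)\|^2$ lie in $[0,1]$. Their sum is at most $\operatorname{rank}\Pi\le\rho D$, because $\mathbf H$ is a contraction. Each row of $(c_{ij})$ contains the same sidelobes, so
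$$\sum_{i\ne j}c_{ij}^2\,p_{ij}\le D\Lambda_\rho.\tag{14}$$
The $\xi_j$ are independent and centered. Thus (12) and (14) imply
$$\sum_i\mathsf E\|B_i\|^2\le CD\Lambda_\rho.\tag{15}$$

It remains to bound three terms.

- *The gradient.* We have $\nabla_nM=-\sum_i\theta_i\,\partial_xT(\tilde x_i,s_i)\,B_i\otimes u_i$. The matrix $(u_i)$ has bounded operator norm, and $(\tilde x_i,s_i)$ is independent of $B_i$. By (15), $\mathsf E\|\nabla_nM\|^2\le CD\Lambda_\rho$.

- *The conditional fluctuation of $M$.* Fix $\mathbf v$. In the Gaussian Hilbert space generated by $(s,n)$, let $P_i$ project onto the span of the orthogonal variables $s_i$ and $z_i$. The $s_i$ are independent, the covariance of $z$ is bounded, and $\tau_i\ge\gamma$. Hence $\sum_iP_i\preceq CI$.

  On the Wiener chaos of order $k\ge1$, conditional expectation given $(s_i,z_i)$ acts as $P_i^{\otimes k}\preceq P_i\otimes I$. Every centered $Y$ therefore satisfies $\sum_i\|\mathsf E[Y\mid s_i,z_i]\|_{L^2}^2\le C\|Y\|_{L^2}^2$. By duality, for all real $(t_i)$,
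$$\mathsf{Var}\Big(\sum_it_iA_i\,\Big|\,\mathbf v\Big)\le C\sum_it_i^2\,\mathsf E[A_i^2\mid\mathbf v].$$
  Apply this to each entry of $M$, and use (15) and the independence of $A_i$ and $B_i$. We obtain $\mathsf E\|M-\mathsf E[M\mid\mathbf v]\|^2\le CD\Lambda_\rho$.

- *The conditional mean of $M$.* The variable $\bar A_i=\mathsf E[A_i\mid\mathbf v]$ is a centered function of $v_i$ alone, with bounded second moment. We have
$$\mathsf E[M\mid\mathbf v]=\frac1\tau\sum_{i\ne j}\bar A_i\xi_jc_{ij}\,\Pi(e_ih_j^\top)+\Pi\sum_i\bar A_i\,e_i(\delta_i-d_i/\tau)^\top.$$
  Two terms of the first sum are uncorrelated unless they have the same set $\{i,j\}$. Its mean square norm is thus at most $CD\Lambda_\rho$, by (14). Before projection, the terms of the second sum occupy different rows. Its mean square norm is at most $C\mu^2D$, by (12).

Inserting these bounds in (13) completes the proof. ∎

## Appendix C. Proof of Proposition 4

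**Part (i).** We first show that $\mathsf E[\tilde ws^\top]=mI$. The diagonal entries equal $\mathsf E[(S-\eta(X))S]=m$. For $j\ne i$, the term $\langle h_i,n\rangle$ is uncorrelated with $s_j$. Regressing $s_j$ on $\tilde z_i$ given $\mathbf v^{(i)}$ shows that the other terms contribute a multiple of
$$\mathsf E[(S-\eta(X)+mZ/\tau)Z]=-m+m=0.$$
By (4), (11) and Proposition 3 applied to $K_a\widehat s_\star\in\mathcal C(2D)$,
$$D\,\mathcal E(\widehat s_\star)=\frac am\mathsf E\langle w,K_as-K_a\widehat s_\star\rangle=a\operatorname{tr}K_a+O(\mu D).$$

**Part (ii).** Let $F=K_a(\widehat s-\widehat s_\star)\in\mathcal C((\rho+2)D)$. By (4),
$$\mathsf E\|s-\widehat s\|^2=\mathsf E\|s-\widehat s_\star\|^2-\frac{2a}m\mathsf E\langle w,F\rangle+\mathsf E\|\widehat s-\widehat s_\star\|^2.\tag{16}$$
Since $\Lambda_{\rho+2}\le3\Lambda_\rho$ and $K_a$ is a contraction, Proposition 3 bounds the modulus of the middle term by $CD\Lambda_\rho+\frac12\mathsf E\|\widehat s-\widehat s_\star\|^2$.

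**Part (iii).** The right-hand inequality in (7) follows from (ii). For the other one, let $\psi(x)=\cos(tx)$ and
$$\Gamma=\frac1\tau\,\mathsf E\big[(v-\sigma^2)e^{-(v+\tau)/2}\big]\;\mathsf E\big[(m-\mathsf{Var}(S\mid X))\psi(X)\big].$$
The first expectation is negative because $v$ is nonconstant.

The posterior law of $v$ has a strictly monotone likelihood ratio in $x^2$. By (3), $\eta(x)/x$ is then strictly increasing in $|x|$, so $\mathsf{Var}(S\mid X=x)$ is a nonconstant even function. By uniqueness of Fourier transforms, the second expectation is nonzero for some $t$. Continuity in $\tau$ and compactness of $[\gamma,C]$ allow us to choose $|t|\le C$ with $|\Gamma|\ge C^{-1}$.

For $j\ne i$, define $\bar c_{ij}\ge0$ by
$$\bar c_{ij}^{\,2}=c_{ij}^2+\sum_{k\ne i,j}c_{ik}^2c_{jk}^2\le C\mu^2.$$
We claim that
$$\mathsf E[w_i\psi(x_i)\sin x_j]=\Gamma c_{ij}+O(\mu\,\bar c_{ij}).\tag{17}$$

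Write $c=c_{ij}$ and $\varepsilon=\sum_{k\ne i,j}\xi_kc_{ik}c_{jk}$. By (9), given $\mathbf v$,
$$x_j=Y+x',\qquad Y=cs_i+\frac{(\tau+\xi_j)c+\varepsilon}{\tau_i}z_i,$$
where $x'$ is centered Gaussian and independent of $(s_i,z_i)$. Its variance is $v'=v_j+\tau_j-\mathsf{Var}(Y\mid\mathbf v)$. Set
$$G(s,z)=\big(s-\eta(s+z)+mz/\tau\big)\psi(s+z)-m\psi'(s+z).$$
Integrate by parts in the term $\langle h_i,n\rangle$ of $w_i$, and then average over $x'$. This gives
$$\mathsf E[w_i\psi(x_i)\sin x_j\mid\mathbf v]=e^{-v'/2}\,\mathsf E[G(s_i,z_i)\sin Y-mc\,\psi(x_i)\cos Y\mid\mathbf v].$$

Replace $\sin Y$ by $Y$, $\cos Y$ by $1$, $v'$ by $v_j+\tau$, and $\tau_i$ by $\tau$. The function $G$ has linear growth, and the Gaussian expectations involved are Lipschitz in the variance on $[\gamma,C]$. The resulting error is therefore at most
$$C(|c|+|\varepsilon|)\big(|c|+|\varepsilon|+|\tau_i-\tau|+|\tau_j-\tau|\big).$$
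Its expectation is $O(\mu\bar c_{ij})$, by (10) and the Cauchy–Schwarz inequality. The main term is
$$e^{-(v_j+\tau)/2}\Big(c\,G_1(v_i)+\frac{c\xi_j+\varepsilon}\tau\,G_2(v_i)\Big),$$
where $G_1(v)=\mathsf E[G(S,Z)X-m\psi(X)\mid v]$ and $G_2(v)=\mathsf E[G(S,Z)Z\mid v]$.

The definition of $\eta$ and integration by parts in $Z$ give
$$\mathsf EG_1=0,\qquad\mathsf EG_2=\mathsf E[(m-\mathsf{Var}(S\mid X))\psi(X)].$$
Since $v_i$, $v_j$ and $\varepsilon$ are independent and $\varepsilon$ is centered, (17) follows.

Now let $\rho'=\min(\lfloor\rho/2\rfloor-1,D-1)$ and $\Lambda=\Lambda_{\rho'}\ge\Lambda_\rho/5$. Let $\mathbb K_i$ index the $\rho'$ sidelobes of largest modulus in row $i$, and define
$$F_i=\psi(x_i)\sum_{j\in\mathbb K_i}c_{ij}\sin x_j=\frac12\sum_{j\in\mathbb K_i}c_{ij}\big(\sin(x_j+tx_i)+\sin(x_j-tx_i)\big).$$
Then $F\in\mathcal C(2\rho'D)$. Given $\mathbf v$, the sum $\sum_{j\in\mathbb K_i}c_{ij}\sin x_j$ is centered. The Gaussian Poincaré inequality therefore gives $\mathsf E\|F\|^2\le CD\Lambda$.

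For each $k$, we have $\sum_{j\in\mathbb K_i\setminus\{k\}}c_{jk}^2\le\Lambda$, whence $\sum_{j\in\mathbb K_i}\bar c_{ij}^{\,2}\le C\Lambda$. By (17) and the Cauchy–Schwarz inequality,
$$\mathsf E\langle w,F\rangle=(\Gamma+O(\mu))D\Lambda .$$
Choose $\mu_0$ so that the remainder is at most $|\Gamma|/2$ in modulus. Apply (16) to
$$\widehat s=\widehat s_\star+\alpha K_a^{-1}F\in\mathcal C(\rho D),$$
where $\alpha$ has the sign of $\Gamma$. Since $K_a^{-1}$ has bounded operator norm,
$$\mathcal E(\widehat s)\le\mathcal E(\widehat s_\star)-|\alpha\Gamma|\Lambda+C\alpha^2\Lambda.$$
A sufficiently small constant $|\alpha|$ proves (7). ∎

## Appendix D. Proof of Proposition 5

We may assume that $2q\sigma^2\mu\le\tau$. Otherwise $\mu\ge\gamma/(2q\sigma^2)$, and the bound is trivial for $C_q$ large enough. As $\mathcal W(a_q)\le\sigma^2$, it suffices to consider smooth estimators with $\mathcal E(\widehat s)\le\sigma^2$. These satisfy $\mathsf E\|\widehat s\|^2\le4\sigma^2D$.

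**Paths.** Let $\mathcal P_l$ be the set of sequences $\pi=(j_0,\dots,j_l)$ of distinct indices. For such a path, with vertex set $U$, define
$$\Sigma_U=\gamma I+\sigma^2\sum_{k\notin U}h_kh_k^\top,\qquad u_\pi=\Sigma_U^{-1}h_{j_l},\qquad\alpha_{\pi,k}=\langle u_\pi,h_k\rangle,$$
$$z_\pi=\sum_{k\notin U}\alpha_{\pi,k}s_k+\langle u_\pi,n\rangle.$$
Let $\mathbf H_U=(h_k)_{k\in U}$, and let $E_U$ be the matrix $(c_{jk})_{j,k\in U}$ with its diagonal set to zero. Since $1-\sigma^2\omega=\omega\tau$,
$$\Sigma_U\Sigma^{-1}\mathbf H_U=\omega\,\mathbf H_U(\tau I-\sigma^2E_U).$$
For $|U|\le q$, a Neumann series shows that each column of $(\tau I-\sigma^2E_U)^{-1}$ has $\ell^1$ norm at most $2/\tau$. Thus $u_\pi$ is a combination of $(u_j)_{j\in U}$ whose coefficients have $\ell^1$ norm at most $2/\tau$. It follows that
$$|\alpha_{\pi,k}|\le\frac{2\mu}\tau\ \ (k\notin U),\qquad\sigma^2\sum_{k\notin U}\alpha_{\pi,k}^2\le\mathsf Ez_\pi^2=\langle u_\pi,h_{j_l}\rangle\le\frac2\tau.\tag{18}$$
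The relation $\Sigma_Uu_\pi=h_{j_l}$ also gives
$$\mathsf{Cov}(r,z_\pi\mid\mathbf v)=h_{j_l}+\sum_{k\notin U}\alpha_{\pi,k}\xi_kh_k.\tag{19}$$

Define weights by $b_{(i)}=1$ and $b_{(\pi,k)}=b_\pi\alpha_{\pi,k}$, and put $\xi_\pi=\prod_{j\in U}\xi_j$. Set
$$y_i=s_i-\sum_{l=0}^{q-1}(-1)^l\sum_{\pi\in\mathcal P_l,\ j_0=i}b_\pi\xi_\pi z_\pi,\qquad w^{(q)}=\frac y{\sigma^2}-\frac{\mathbf H^\top n}\gamma.$$

**Second moments.** The variable $z_\pi$ is centered and independent of $(v_k,s_k)_{k\in U}$, and $\xi_\pi$ is centered. Hence $\xi_\pi z_\pi$ is uncorrelated with $s$ and with $n$.

For two paths, $\mathsf E[z_\pi z_{\pi'}\mid\mathbf v]$ involves only the $v_k$ with $k\notin U\cup U'$. So $\xi_\pi z_\pi$ and $\xi_{\pi'}z_{\pi'}$ are uncorrelated if $U\ne U'$. A set of size $l+1$ carries $(l+1)!$ paths. By (18), for $t\in\mathbb R^D$,
$$\mathsf E\langle t,y\rangle^2\le\|t\|^2\Big(\sigma^2+\sum_{l=0}^{q-1}(l+1)!\,(\mathsf{Var}\,v)^{l+1}\frac2\tau\Big(\frac2{\sigma^2\tau}\Big)^l\Big)=\frac{\sigma^4}{a_q}\|t\|^2.$$

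With $Q=a_qK_{a_q}$, we obtain $\mathsf E[w^{(q)}s^\top]=I$ and $\mathsf E[w^{(q)}w^{(q)\top}]\preceq Q^{-1}$. Put $F=Q\widehat s\in\mathcal C(\rho D)$. Expanding $\mathsf E\|s-\widehat s-Qw^{(q)}\|^2\ge0$ gives
$$\mathsf E\|s-\widehat s\|^2\ge D\,\mathcal W(a_q)-2\,\mathsf E\langle w^{(q)},F\rangle.\tag{20}$$

**Telescoping.** Let
$$\mathcal J_l=\sum_{\pi\in\mathcal P_l}b_\pi\,\mathsf E[\xi_\pi\langle\nabla F_{j_0},h_{j_l}\rangle].$$
Gaussian integration by parts given $\mathbf v$, together with (19), yields
$$\mathsf E\langle s,F\rangle=\frac{\sigma^2}\gamma\mathsf E\langle\mathbf H^\top n,F\rangle+\mathcal J_0,\qquad\sum_{\pi\in\mathcal P_l}b_\pi\mathsf E[\xi_\pi z_\pi F_{j_0}]=\mathcal J_l+\mathcal J_{l+1}.$$
Therefore
$$\mathsf E\langle w^{(q)},F\rangle=(-1)^q\mathcal J_q/\sigma^2.\tag{21}$$

**The remainder.** Apply (6) in each of the independent pairs $(v_j,s_j)$ along a path. This gives $\mathcal J_q=\mathsf E\langle N,\nabla^{q+2}F\rangle$, where
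$$N=\sum_{\pi\in\mathcal P_q}b_\pi\Big(\prod_{j\in U}\kappa(s_j)\Big)N_\pi,\qquad N_\pi=e_{j_0}\otimes h_{j_0}\otimes\cdots\otimes h_{j_q}\otimes h_{j_q}.$$

By (1), $\nabla^{q+2}F$ takes its values in a fixed space of dimension at most $\rho D$. Let $\Pi$ be the orthogonal projector onto it. The $N_\pi$ are images of orthonormal tensors under a contraction, so $\sum_\pi\|\Pi N_\pi\|^2\le\rho D$.

The variables $\kappa(s_j)$ are independent and centered. Terms of $N$ with different vertex sets are thus uncorrelated, and (18) gives
$$\mathsf E\|\Pi N\|^2\le(q+1)!\,(\mathsf E\kappa^2)^{q+1}(2\mu/\tau)^{2q}\rho D.$$

The tensor $N$ depends only on $s$. Bessel's inequality for the Hermite expansion in $n$ gives
$$\|\mathsf E[\nabla^{q+2}F\mid s]\|^2\le(q+2)!\,\gamma^{-(q+2)}\,\mathsf E[\|F\|^2\mid s].$$
Since $\mathsf E\|F\|^2\le CD$, the Cauchy–Schwarz inequality yields $|\mathcal J_q|\le C_q\mu^q\sqrt\rho\,D$. Together with (20) and (21), this proves the proposition. ∎
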